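# Learning Stable Linear Systems with Unknown Noise Covariance: The Sample Complexity Is Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a $d$-dimensional linear system $x_{t+1}=Ax_t+w_t$ must be observed in order to estimate $A$ in spectral norm. The matrix $A$ has bounded norm and spectral radius at most one. The Gaussian noise has an unknown, well-conditioned covariance, and nothing is assumed about mixing or the size of the initial state. Known lower bounds are linear in $d$, whereas known upper bounds contain a log-determinant that can exceed $d^2$. We show that the minimax sample size for error $\varepsilon$ and confidence $1-\delta$ is
$$\Theta\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{d^2}{\varepsilon}\Big),$$
with no logarithmic gap. The upper bound is attained by combining two linear regressions. The lower bound holds for stationary processes with nearly isotropic noise. The same law governs sampled Ornstein–Uhlenbeck processes, even when the diffusion matrix is known.

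## I. Introduction

We study the estimation of the matrix $A\in\mathbb R^{d\times d}$ from one trajectory $x_0,\dots,x_T$ of
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\Sigma).\tag{1}$$
This is the basic model for learning from dependent data. It has about $d^2$ parameters, and each step supplies $d$ numbers. One therefore expects order $d$ steps to suffice when the noise excites all directions comparably [3]. We show that this expectation is wrong if $\Sigma$ is unknown and the process may mix slowly.

*a) Existing Work:* Simchowitz et al. [1] proved that least squares needs no mixing. For $x_0=0$, isotropic noise and spectral radius at most one, their result gives an error of order
$$\sqrt{\frac{d\log(d/\delta)+\log\det\Gamma_T}{T}},\qquad \Gamma_T=\sum_{t<T}A^t(A^t)^\top,\tag{2}$$
and faster rates for strongly excited systems. Extensions and related bounds appear in [2], [3]. For a Jordan block, $\log\det\Gamma_T$ is of order $d^2\log(T/d)$. The worst-case guarantee is thus $\tilde O(d^2/\varepsilon^2)$ samples, against a lower bound of order $(d+\log(1/\delta))/\varepsilon^2$ [1], [4]. Sharper instance-dependent bounds for one trajectory [4], [5] apply after a burn-in that depends on the stability of $A$.

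Larger lower bounds are known for other problems. They concern degenerate noise [6], prediction risk [7], or covariates chosen by an adaptive adversary [8]. Least squares itself is known to have difficulties with large Jordan blocks [9] and repeated explosive roots [2], [10]. To our knowledge, it was open whether every estimator of a stable, fully excited system can need more than order $d$ samples.

*b) Contribution:* We prove that the minimax error is of order
$$r(d,T,\delta):=\min\Big\{1,\ \sqrt{\frac{d+\log(1/\delta)}{T}}+\frac{d^2}{T}\Big\}.\tag{3}$$
This improves both known bounds. A quadratic term is unavoidable, but it enters outside the square root and without a logarithm.

The lower bound is built in the frequency domain. By the Kolmogorov–Szegő formula, $\log\det\Sigma$ is the average log-determinant of the spectral density. A system of dimension $d$ can change this log-determinant by order $d$ inside a narrow band while leaving it almost unchanged elsewhere. In a record of length $T$, a band of width $d/T$ carries only about $d$ degrees of freedom per coordinate. Unknown regression coefficients on order $d$ other coordinates can absorb all of them. Hence $\log\det\Sigma$ is uncertain by $d^2/T$. We show that this uncertainty can be concentrated in one direction, and that it passes to $A$.

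For the upper bound, we estimate the inverse spectral density with Besag's coding method [11] and use ordinary least squares only for $\Sigma$. Overfitting then affects the estimate only at second order. We control it with the self-normalized inequality of [12] and a singular value bound for Toeplitz matrices.

Our upper bound holds for every initial state, and our lower bound holds for stationary processes. We do not prove the lower bound for the subclass with $x_0=0$.

*c) Outline of the Paper:* Section II states the problem and Section III the estimator. Sections IV and V give the upper and lower bounds, including the continuous-time result. Longer proofs are in the appendices.

*Notation and basic facts.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_1$ for the sum of absolute entries or coefficients. A matrix $M$ has spectral radius $\rho(M)$, $j$th largest singular value $s_j(M)$ and pseudoinverse $M^+$. The orthogonal projector onto its column space is $\Pi_M$, and $\Pi_M^\perp=I-\Pi_M$. Total variation distance is denoted by $\mathrm{TV}$. Throughout, $0<\delta\le1/4$ and $L=\log(1/\delta)$. We use two standard facts.

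- **(G1)** With probability at least $1-2\delta$, all singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+\sqrt{2L}$ of $\sqrt n$ [15, Cor. 5.35].
- **(G2)** If $0\prec\Gamma\preceq I$, then $\mathrm{TV}(\mathcal N(0,I),\mathcal N(0,\Gamma))\le\operatorname{tr}(I-\Gamma)$. Indeed, the ratio of the first density to the second is at least $\sqrt{\det\Gamma}\ge1-\operatorname{tr}(I-\Gamma)$.

## II. Problem Formulation

Fix $R>1$ and $\kappa>1$, each of which may be arbitrarily close to one. The positive constants $c$, $C$ and $d_0$ depend only on $R$ and $\kappa$, and may change between occurrences.

**Assumption 1.** $\rho(A)\le1$ and $\|A\|\le R$.

**Assumption 2.** $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Assumption 3.** The initial state $x_0$ is independent of $(w_t)_{t\ge0}$.

Our estimator is invariant under rescaling of the data, so only the condition number in Assumption 2 matters.

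Let $\mathcal M$ be the class of processes (1) that satisfy these assumptions. Let $\mathcal M_{\rm st}\subset\mathcal M$ consist of the stationary processes with $\rho(A)<1$. For a class $\mathcal C$, the *minimax error* $\varepsilon^*(\mathcal C)$ is the infimum of those $\varepsilon$ for which some estimator based on $x_0,\dots,x_T$ satisfies
$$\mathrm P\{\|\hat A-A\|>\varepsilon\}\le\delta\quad\text{for every process in }\mathcal C.$$

Define
$$K=\Sigma^{-1}A,\qquad \Omega=\Sigma^{-1}+A^\top\Sigma^{-1}A .$$
Then $\|K\|\le\kappa R$ and $I\preceq\Omega\preceq\kappa(1+R^2)I$. For a stationary process, these are the coefficients of the inverse spectral density. With $z=e^{i\omega}$,
$$S(z)^{-1}=(zI-A)^*\Sigma^{-1}(zI-A)=\Omega-\bar zK-zK^\top.\tag{4}$$

## III. The Estimation Scheme

We estimate the two factors of $A=\Sigma K$ separately.

### A. Regression on Both Neighbors

**Lemma III.1.** *Let $\mathcal I\subseteq\{1,\dots,T-1\}$ contain no two consecutive integers. Given all states with index outside $\mathcal I$, the states $x_t$, $t\in\mathcal I$, are independent, with laws*
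$$\mathcal N\big(\Omega^{-1}(Kx_{t-1}+K^\top x_{t+1}),\ \Omega^{-1}\big).$$

*Proof.* Given $x_0$, minus twice the log-density is $\sum_t|\Sigma^{-1/2}(x_{t+1}-Ax_t)|^2$ plus a constant. Its terms that involve $x_t$ are $x_t^\top\Omega x_t-2x_t^\top(Kx_{t-1}+K^\top x_{t+1})$. No term involves two indices from $\mathcal I$. ∎

Let $n=\lfloor T/2\rfloor$. For $t=1,3,\dots,2n-1$, collect the rows $x_t^\top$ in $Y\in\mathbb R^{n\times d}$ and the rows $(x_{t-1}^\top,x_{t+1}^\top)$ in $Z\in\mathbb R^{n\times2d}$. By Lemma III.1,
$$Y=ZB^\top+E,\qquad B=\Omega^{-1}(K,\ K^\top),\tag{5}$$
where $E$ has i.i.d. $\mathcal N(0,\Omega^{-1})$ rows and is independent of $Z$.

### B. Regression on the Past

Let $X$, $X_+$ and $W$ have rows $x_t^\top$, $x_{t+1}^\top$ and $w_t^\top$ for $0\le t<T$. Then $X_+=XA^\top+W$. We keep only the residuals of this regression.

**Algorithm 1.**

1. Compute $\hat B=(Z^+Y)^\top$ and $\hat\Omega=(n-2d)(Y^\top\Pi_Z^\perp Y)^{-1}$. Let $\hat K$ consist of the first $d$ columns of $\hat\Omega\hat B$.
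2. Compute $\hat\Sigma=T^{-1}X_+^\top\Pi_X^\perp X_+$.
3. Output $\hat A=\hat\Sigma\hat K$.

The algorithm has no tuning parameters and uses $O(Td^2)$ arithmetic operations.

## IV. Accuracy of the Proposed Scheme

The main difficulty is the last term in
$$T\hat\Sigma=W^\top W-W^\top\Pi_XW,\tag{6}$$
because $X$ depends on $W$ and may be very badly conditioned.

*Deterministic Part.* The following lemma is the only place where the upper bound uses $\rho(A)\le1$.

**Lemma IV.1.** *Let $h(t)=f^\top A^tg$, where $f,g\in\mathbb R^d$ and $\rho(A)\le1$. Let $H$ be the $\nu\times\nu$ lower triangular Toeplitz matrix with first column $h(0),\dots,h(\nu-1)$. For every integer $k$ with $d\le k\le\nu/6$,*
$$s_{5k}(H)\ge2^{-22k}\max_{t<\nu}|h(t)|.$$

*Proof.* Appendix A. ∎

*Stochastic Part.* The next two lemmas hold for every process in $\mathcal M$, provided that $T\ge C(d+L)$.

**Lemma IV.2.** *With probability at least $1-6\delta$, $\ \|\hat K-K\|\le C\sqrt{(d+L)/T}$.*

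*Proof.* Appendix B. ∎

**Lemma IV.3.** *With probability at least $1-3\delta$, $\ \|\Pi_XW\|^2\le C(d^2+L+d\log T)$.*

*Proof.* Appendix C. ∎

*Main Result.*

**Theorem IV.4.** *Let $T\ge C(d+L)$. For every process in $\mathcal M$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat A-A\|\le C\Big(\sqrt{\frac{d+L}{T}}+\frac{d^2}{T}\Big).$$

*Proof.* By (G1), $\|T^{-1}W^\top W-\Sigma\|\le C\sqrt{(d+L)/T}$ with probability at least $1-2\delta$. Also,
$$d\log T=d\log d+d\log(T/d)\le d^2+2\sqrt{dT}.$$
Thus (6) and Lemma IV.3 bound $\|\hat\Sigma-\Sigma\|$ by the claimed rate. Now apply Lemma IV.2 to
$$\hat A-A=(\hat\Sigma-\Sigma)\hat K+\Sigma(\hat K-K).$$
The total failure probability is at most $11\delta$. Replacing $\delta$ by $\delta/11$ changes only the constants. ∎

## V. A Matching Lower Bound

*Deterministic Part.* Put $m=\lfloor d/3\rfloor$ and $\beta=\min\{1/2,(R-1)/2\}$. Let $N\in\mathbb R^{m\times m}$ be the shift, with $Ne_j=e_{j+1}$ for $j<m$ and $Ne_m=0$. Define
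$$J=I+\beta N,\qquad G(z)=(zI-J)^{-1}=\sum_{j=1}^m\frac{(\beta N)^{j-1}}{(z-1)^j}.\tag{7}$$
For $\eta>0$, consider the Riccati equation
$$Q=\eta^2I+J^\top Q(I+Q)^{-1}J.\tag{8}$$
It belongs to the linear-quadratic regulator for the controllable pair $(J,I)$, with state cost $\eta^2I$ and input cost $I$. It therefore has a unique positive definite solution $Q_\eta$, whose closed-loop matrix has spectral radius less than one [14]. We take this closed-loop matrix as our dynamics and set
$$A_\eta=(I+Q_\eta)^{-1}J,\qquad\Sigma_\eta=(I+Q_\eta)^{-1}.$$
By (4) and (8), the stationary process with parameters $(A_\eta,\Sigma_\eta)$ has inverse spectral density
$$S_\eta(z)^{-1}=(zI-J)^*(zI-J)+\eta^2I.\tag{9}$$
An exponentially small $\eta$ already moves $A_\eta$ substantially.

**Lemma V.1.** *Let $0<a\le\beta^2/4$ and $\eta_*=\big(\pi a/(2\beta m)\big)^m$. There are $0<\eta_0<\eta_1\le\eta_*$ such that*
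$$\|A_{\eta_1}-A_{\eta_0}\|\ge a/16.$$
*Moreover, $\|A_{\eta_i}\|\le1+\beta$ and $(1+2a)^{-1}I\preceq\Sigma_{\eta_i}\preceq I$ for $i=0,1$.*

*Proof.* Appendix D. ∎

*Stochastic Part.* Let $X^{(i)}\in\mathbb R^{(T+1)\times m}$ be a stationary trajectory with parameters $(A_{\eta_i},\Sigma_{\eta_i})$. Assume $T\ge2m$, and let $\Pi$ project $\mathbb R^{T+1}$ onto the orthogonal complement of the polynomial sequences of degree less than $2m$. Removing a polynomial trend makes the two processes nearly indistinguishable.

**Lemma V.2.** *If $\beta T\ge m$ and $a\le m^2/(10T)$, then*
$$\mathrm{TV}(\Pi X^{(0)},\Pi X^{(1)})\le2m^3T^2\beta^{-2}4^{-m}.$$

*Proof.* Appendix E. ∎

We now add $2m$ coordinates that conceal the trend. For $F\in\mathbb R^{2m\times2m}$ and $\Lambda\in\mathbb R^{m\times2m}$, consider
$$A=\begin{pmatrix}A_{\eta_i}&\Lambda F-A_{\eta_i}\Lambda\\0&F\end{pmatrix},\qquad\Sigma=\begin{pmatrix}\Sigma_{\eta_i}&0\\0&I\end{pmatrix}.\tag{10}$$

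**Lemma V.3.** *For every $\gamma>0$ there are a matrix $F$ with $\|F\|<1$ and a prior on $\{\|\Lambda\|\le\gamma\}$ with the following property. If $\mathrm P_i$ is the law of a stationary trajectory of (10), averaged over the prior, then*
$$\mathrm{TV}(\mathrm P_0,\mathrm P_1)\le\mathrm{TV}(\Pi X^{(0)},\Pi X^{(1)})+\gamma.$$

*Proof.* Appendix F. ∎

*Main Result.*

**Theorem V.4.** *For all $d\ge d_0$, $T\ge1$ and $0<\delta\le1/4$,*
$$c\,r(d,T,\delta)\le\varepsilon^*(\mathcal M_{\rm st})\le\varepsilon^*(\mathcal M)\le C\,r(d,T,\delta).$$

*Proof.* The upper bound follows from Theorem IV.4, with the output $\hat A=0$ when $T<C(d+L)$. We prove the lower bound for each term of (3).

*The square-root term.* This part is standard. Take a maximal $1/2$-separated subset of the unit ball of $e_1^\perp$ that contains $0$. By volume comparison it has at least $2^{d-1}$ points. For each of its points $b$, let $\mathrm P_b$ be the stationary law with $A=\varepsilon be_1^\top$ and $\Sigma=I$, where $\varepsilon\le1$. The initial state and each transition contribute at most $\varepsilon^2/2$ to the Kullback–Leibler divergence, so $\mathrm{KL}(\mathrm P_b\|\mathrm P_{b=0})\le T\varepsilon^2$.

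An estimator with error less than $\varepsilon/4$ identifies $b$. Suppose it does so with probability at least $1-\delta$ for every $b$. Under $b=0$, some nonzero $b$ is then selected with probability at most $2^{2-d}\delta$. Data processing gives
$$T\varepsilon^2\ge\tfrac34\log(2^{d-2}/\delta)-\log2.$$
This fails for $\varepsilon=\min\{1,c\sqrt{(d+L)/T}\}$.

*The quadratic term.* The minimax error is nonincreasing in $T$, and $d^2/T\le\sqrt{d/T}$ for $T\ge d^3$. We may therefore assume $m^2\le T\le d^3$. Choose
$$a=\min\{m^2/(10T),\ \beta^2/4,\ (\kappa-1)/2\},\qquad\gamma=\min\{1/8,\ \beta/3\}.$$
Pad the systems (10) with $d-3m$ independent white noise coordinates. Their off-diagonal blocks have norm at most $3\gamma\le\beta$, so they belong to $\mathcal M_{\rm st}$ by Lemma V.1. For $d\ge d_0$, Lemmas V.2 and V.3 give $\mathrm{TV}(\mathrm P_0,\mathrm P_1)\le1/4$.

The upper left blocks in (10) differ by at least $a/16$. An estimator with error less than $a/32$ and confidence $3/4$ would thus identify $i$ with probability at least $3/4$ under both mixtures. That would force $\mathrm{TV}(\mathrm P_0,\mathrm P_1)\ge1/2$. Hence
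$$\varepsilon^*(\mathcal M_{\rm st})\ge a/32\ge c\min\{1,d^2/T\}.\qquad∎$$

**Corollary V.5.** *For $d\ge d_0$ and $\varepsilon\le c$, the number of steps needed for error $\varepsilon$ with confidence $1-\delta$, over either $\mathcal M$ or $\mathcal M_{\rm st}$, is*
$$\Theta\big((d+L)/\varepsilon^2+d^2/\varepsilon\big).$$

The quadratic term is due entirely to the unknown covariance, since $\Sigma\hat K$ has no such term by Lemma IV.2. One missing bit is enough to cause it: in (10), the covariance takes only two values, and both may be told to the learner.

In continuous time, even a known diffusion matrix does not remove the term.

**Theorem V.6.** *Consider stationary solutions of $dx=Ax\,dt+db$, where $b$ is a standard Brownian motion, $\|A\|\le1$, and all eigenvalues of $A$ have negative real part. Suppose $x$ is observed at times $0,h,2h,\dots,T$, where $T$ and $1/(2h)$ are positive integers. For $d\ge d_0$, the minimax error for $A$ lies between $c\,r(d,T,\delta)$ and $C\,r(d,T,\delta)$. Here $c$, $C$ and $d_0$ are absolute constants, independent of $h$.*

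*Proof.* Appendix G. ∎

## VI. Conclusion

We found the minimax sample complexity, up to constants, of learning a non-explosive Gaussian linear system with unknown noise covariance from one trajectory. Order $d$ steps determine the coefficients of the inverse spectral density. Recovering the transition matrix can take order $d^2$ steps, because it depends strongly on a frequency band that a shorter record conceals.

Our hard instances have eigenvalues extremely close to the unit circle. The minimax rate under a prescribed spectral gap remains open, as does the rate for systems started at rest. Our proof of the upper bound also relies on Gaussian noise, in particular through Lemma III.1.

## Appendix A: Proof of Lemma IV.1

Let $t_*<\nu$ maximize $|h(t)|$. Put $\tau=\lfloor\nu/(6k)\rfloor$ and $t_0=t_*\bmod\tau$. The progression $t_0,t_0+\tau,\dots$ has $l$ terms below $\nu$, where $6k\le l\le12k$. The rows $t_0+j\tau$ and the columns $j\tau$ of $H$, $0\le j<l$, form a lower triangular Toeplitz matrix $H'$ with first column $g_j=h(t_0+j\tau)$. It suffices to bound $s_{5k}(H')$.

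By Cramer's rule,
$$\sum_{j\ge0}g_jz^j=\frac{p(z)}{\chi(z)},\qquad\chi(z)=\det(I-zA^\tau),\qquad\deg p<d.$$
Since $\rho(A^\tau)\le1$, we have $\|\chi\|_1\le2^d$. For the same reason, the $j$th Taylor coefficient of $1/\chi$ has modulus at most $\binom{j+d-1}{d-1}\le2^{j+d}$. Consequently,
$$|h(t_*)|\le2^{l+d}\|p\|_1.$$

Let $q$ be a polynomial of degree less than $5k$, identified with its coefficient vector in $\mathbb R^l$. Then $\chi\cdot(H'q)\equiv pq\pmod{z^l}$ and $\deg(pq)<l$. Therefore $\|pq\|_1\le2^d\|H'q\|_1$.

The Mahler measure $M$ is multiplicative and satisfies $M(f)\le\|f\|_1\le2^{\deg f}M(f)$ for every nonzero polynomial $f$ [13]. Hence $\|pq\|_1\ge2^{-6k}\|p\|_1\|q\|_1$. Together, these bounds give
$$|H'q|\ge l^{-1/2}\,2^{-2d-6k-l}\,|h(t_*)|\,|q|\ge2^{-22k}|h(t_*)|\,|q|$$
on a subspace of dimension $5k$. ∎

## Appendix B: Proof of Lemma IV.2

We first bound $s_{2d}(Z)$. Let $Z'$ consist of the rows $(x_{4j-2}^\top,x_{4j}^\top)$ of $Z$, for $1\le j\le n'=\lfloor(n-1)/2\rfloor$. Condition on all states that do not occur in $Z'$. By Lemma III.1,
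$$Z'=M+\Xi\operatorname{diag}(\Omega^{-1/2},\Omega^{-1/2}),$$
where $M$ is fixed and $\Xi$ is standard Gaussian. Since $\operatorname{rank}M\le2d$, we can project onto an $(n'-2d)$-dimensional space orthogonal to the columns of $M$. Then (G1) gives, with probability at least $1-2\delta$,
$$s_{2d}(Z)\ge\|\Omega\|^{-1/2}\big(\sqrt{n'-2d}-\sqrt{2d}-\sqrt{2L}\big)\ge c\sqrt T.$$

Now condition instead on a value of $Z$ with this property, and use (5). The coordinates of $E\Omega^{1/2}$ in the column space of $Z$ form a $2d\times d$ standard Gaussian matrix. Those in its orthogonal complement form an $(n-2d)\times d$ standard Gaussian matrix. Two applications of (G1) yield
$$\|\hat B-B\|=\|Z^+E\|\le C\sqrt{\tfrac{d+L}{T}},\qquad\|\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}-I\|\le C\sqrt{\tfrac{d+L}{T}}\le\tfrac12.$$
The norms of $\Omega$ and $B$ are bounded by constants. Thus $\|\hat\Omega\hat B-\Omega B\|\le C\sqrt{(d+L)/T}$, and the first $d$ columns of $\Omega B$ form $K$. ∎

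## Appendix C: Proof of Lemma IV.3

Condition on $x_0$. Write $X=X^{\rm in}+X^0$, where $X^{\rm in}$ has the deterministic rows $(A^tx_0)^\top$ and $X^0$ is the trajectory started at zero. Let $V$ be an orthonormal basis of the column space of $X^{\rm in}$. It has at most $d$ columns. Define
$$\Gamma=\sum_{t=0}^{T-2}A^t\Sigma(A^t)^\top,\qquad\Xi=X^0\Gamma^{-1/2},\qquad\Phi=(V,\ \Xi).$$
The column space of $\Phi$ contains that of $X$, so it suffices to bound $\|\Pi_\Phi W\|$.

*Step 1: The largest singular value.* Every row of $\Xi$ has covariance at most $I$. By Gaussian concentration, with probability at least $1-\delta$,
$$\|\Xi\|_F\le\sqrt{dT}\,(1+\sqrt{2L})\le T^2.\tag{11}$$

*Step 2: The smallest singular value.* Set $k=d+\lceil\sqrt L\rceil$ and $s=2^{-22k}/T$. Write $w_t=\Sigma^{1/2}\xi_t$, and fix a unit vector $f$. The first entry of $\Xi f$ is zero, and the remaining entries form the vector $\sum_{i=1}^dH_i(\xi_{t,i})_{0\le t\le T-2}$. Here $H_i$ is the lower triangular Toeplitz matrix of
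$$h_i(t)=f^\top\Gamma^{-1/2}A^t\Sigma^{1/2}e_i.$$
Since $\sum_i\sum_{t\le T-2}h_i(t)^2=1$, some $|h_i(t)|$ is at least $1/T$. For this $i$, Lemma IV.1 gives $s_{5k}(H_i)\ge s$. After projecting off the columns of $V$, at least $4k$ singular values are still at least $s$.

Condition on the other noise coordinates. The vector $\Pi_V^\perp\Xi f$ then has $4k$ independent Gaussian coordinates, in a suitable orthonormal basis, with standard deviation at least $s$. Thus, for every $\gamma>0$,
$$\mathrm P\{|\Pi_V^\perp\Xi f|\le2\gamma\}\le(2\gamma/s)^{4k}.$$
Choose $\gamma$ by $48T^2\gamma^3=e^{-k}s^4$. The unit sphere has a $(\gamma/T^2)$-net of size at most $(3T^2/\gamma)^k$. A union bound over this net has total probability at most
$$(48T^2\gamma^3/s^4)^k=e^{-k^2}\le\delta.$$
Outside this event, (11) implies $|\Pi_V^\perp\Xi f|\ge\gamma|f|$ for all $f$.

If $y=Vg+\Xi f$, it follows that $|f|\le|y|/\gamma$ and $|g|\le|y|+T^2|f|$. Hence, with probability at least $1-2\delta$,
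$$\mu^2I\preceq\Phi^\top\Phi\preceq4T^4I,\qquad\mu:=\gamma/(3T^2).\tag{12}$$
The number $\mu$ is deterministic and satisfies $\log(1/\mu)\le C(k+\log T)$.

*Step 3: Self-normalization.* We use [12, Thm. 1] in the following form. Suppose the rows of $\Phi$ are predictable, and the entries of $e$ are conditionally centered and $1$-sub-Gaussian. Then, for fixed $\mu>0$, with probability at least $1-\delta'$,
$$e^\top\Phi(\mu^2I+\Phi^\top\Phi)^{-1}\Phi^\top e\le\log\det(I+\mu^{-2}\Phi^\top\Phi)+2\log(1/\delta').$$
Apply this to $e=Wf$, for $f$ in a $1/2$-net of the unit sphere of size at most $5^d$, with $\delta'=5^{-d}\delta$. On the event (12), $(\Phi^\top\Phi)^{-1}\preceq2(\mu^2I+\Phi^\top\Phi)^{-1}$. Therefore
$$\|\Pi_\Phi W\|^2\le8\big[2d\log(1+4T^4/\mu^2)+2d\log5+2L\big]\le C(dk+d\log T+L).$$
Finally, $dk\le C(d^2+L)$. ∎

## Appendix D: Proof of Lemma V.1

*Step 1: The determinant.* Jensen's formula gives $\int_{-\pi}^\pi\log|e^{i\omega}-\lambda|\,d\omega=0$ for $|\lambda|\le1$. Take log-determinants in (4) and (9) and integrate. This yields
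$$\ell(\eta):=\log\det(I+Q_\eta)=\frac1{2\pi}\int_{-\pi}^\pi\log\det\big(I+\eta^2G^*G\big)\,d\omega.\tag{13}$$
The function $\ell$ is increasing. By dominated convergence, it is continuous and $\ell(0+)=0$.

By (7), $|G_{m1}(e^{i\omega})|\ge(\beta/|\omega|)^m$. With $\theta=\pi a/(2m)$, so that $\eta_*=(\theta/\beta)^m$, we obtain
$$\ell(\eta_*)\ge\frac1{2\pi}\int_{-\theta}^\theta2m\log\frac{\theta}{|\omega|}\,d\omega=\frac{2m\theta}{\pi}=a.$$
Choose $\eta_0<\eta_1\le\eta_*$ with $\ell(\eta_0)=a/48$ and $\ell(\eta_1)=a$. For both values,
$$\ell(\eta)\le\operatorname{tr}Q_\eta\le e^{\ell(\eta)}-1\le2\ell(\eta).\tag{14}$$
This proves the bounds on $\Sigma_{\eta_i}$. Also, $\|A_{\eta_i}\|\le\|J\|\le1+\beta$.

*Step 2: One direction carries half of the trace.* Write $Q=Q_{\eta_1}$, $\tilde N=Q^{1/2}NQ^{-1/2}$ and $\tilde J=I+\beta\tilde N$. Equation (8) implies $\tilde J^\top(I+Q)^{-1}\tilde J\preceq I$, or equivalently $\tilde J\tilde J^\top\preceq I+Q$. Taking traces and using $\operatorname{tr}\tilde N=0$ gives
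$$\beta^2\|\tilde N\|_F^2\le\operatorname{tr}Q\le2a\le\beta^2/2.$$
Hence $Q_{j+1,j+1}=|\tilde NQ^{1/2}e_j|^2\le Q_{jj}/2$. Summing the geometric series,
$$\|Q\|\ge Q_{11}\ge\tfrac12\operatorname{tr}Q\ge a/2.\tag{15}$$

*Step 3: Separation.* We have $J-A_\eta=Q_\eta(I+Q_\eta)^{-1}J$, and the singular values of $J$ lie in $[1/2,3/2]$. By (14) and (15), $\|J-A_{\eta_1}\|\ge a/8$ and $\|J-A_{\eta_0}\|\le a/16$. ∎

## Appendix E: Proof of Lemma V.2

Fix $\eta\le\eta_*$, and let $x_t\in\mathbb R^m$ be the stationary process with spectral density $S_\eta$. Put $v_t=x_{t+1}-Jx_t$. Let $\mathcal V$ be the space of $\mathbb R^m$-valued polynomial sequences of degree less than $m$ on $\{0,\dots,T-1\}$. Let $v^\perp$ be the projection of $(v_t)_{0\le t<T}$ onto $\mathcal V^\perp$.

If a sequence $x$ has $v^\perp=0$, then induction on $j$ shows that its $j$th coordinate is a polynomial of degree at most $m-1+j<2m$. It is therefore annihilated by $\Pi$. Thus the detrended trajectory is a linear function of $v^\perp$, and this function does not depend on $\eta$. It suffices to show that $v^\perp$ is nearly standard Gaussian.

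By (9), the spectral density of $v$ is $(I+\eta^2G^*G)^{-1}$, which lies between $I-\eta^2G^*G$ and $I$. For a unit vector $\varphi\in\mathcal V^\perp$, define $\hat\varphi(z)=\sum_{t<T}\varphi_tz^{T-1-t}$. Then
$$1-\eta^2\sup_{|z|=1}|G(z)\hat\varphi(z)|^2\le\operatorname{Var}\sum_t\varphi_t^\top v_t\le1.\tag{16}$$

The polynomial $\hat\varphi$ vanishes to order at least $m$ at $z=1$. On the unit circle and on the disc $|z-1|\le m/T$, it satisfies $|\hat\varphi(z)|\le e^m\sqrt T$. For $1\le j\le m$ and $|z|=1$, it follows that
$$\big|\hat\varphi(z)/(z-1)^j\big|\le(T/m)^je^m\sqrt T.$$
Outside the disc this is immediate, and inside it follows from the maximum principle. Using (7), $\beta T\ge m$ and $e\pi/20<1/2$, we get
$$\eta\,|G(z)\hat\varphi(z)|\le\frac{m\sqrt T}{\beta}\Big(\frac{e\pi aT}{2m^2}\Big)^m\le\frac{m\sqrt T}{\beta}2^{-m}=:\zeta.\tag{17}$$

By (16), the covariance of $v^\perp$ lies between $(1-\zeta^2)I$ and $I$, in dimension at most $mT$. By (G2), its law is within $mT\zeta^2$ of the standard Gaussian law. Apply this to $\eta_0$ and $\eta_1$ and use the triangle inequality. ∎

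## Appendix F: Proof of Lemma V.3

We choose three parameters in order: a frequency $\omega_0$, a coupling size $\tau$ and a damping $\alpha$.

*Step 1: The frequency.* For a $2m$-dimensional subspace $\mathcal S\subset\mathbb R^{T+1}$, let $\Delta(\mathcal S)$ be the total variation distance between the projections of $X^{(0)}$ and $X^{(1)}$ onto $\mathcal S^\perp$. Both matrices have nondegenerate Gaussian laws, so $\Delta$ is continuous in $\mathcal S$.

For $0<\omega_0<\pi/m$, let $\mathcal S_{\omega_0}$ be spanned by the sequences $\cos(j\omega_0t)$ and $\sin(j\omega_0t)$, $1\le j\le m$. It is the solution space of the recurrence with characteristic polynomial $\prod_j(z^2-2z\cos j\omega_0+1)$. As $\omega_0\to0$, this polynomial tends to $(z-1)^{2m}$, so $\mathcal S_{\omega_0}$ tends to the space of polynomials of degree less than $2m$. Fix $\omega_0$ with
$$\Delta(\mathcal S_{\omega_0})\le\mathrm{TV}(\Pi X^{(0)},\Pi X^{(1)})+\gamma/4.$$

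*Step 2: The coupling.* Let $\Lambda$ have independent entries, uniform on $[-\tau,\tau]$. For any $F$ with $\|F\|<1$, let $u_t$ be a stationary process with parameters $(F,I)$, and let $U$ have the rows $u_t^\top$. Take $X^{(i)}$, $U$ and $\Lambda$ independent. Let $\mathrm P_i'$ be the law of $(X^{(i)}+U\Lambda^\top,\ U)$.

Given $\Lambda$, this is a stationary trajectory with the transition matrix in (10). Its noise covariance is $M\Sigma M^\top$, where $M=\left(\begin{smallmatrix}I&\Lambda\\0&I\end{smallmatrix}\right)$ and $\Sigma$ is as in (10). We have
$$(1-y)\Sigma\preceq M\Sigma M^\top\preceq(1+y)\Sigma,$$
where $y\to0$ as $\tau\to0$, uniformly in $\Lambda$. For a fixed transition matrix, the covariance of a stationary trajectory is a linear, order-preserving function of the noise covariance. The same two inequalities therefore hold for the trajectory covariances, whatever $F$ is.

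Compare both trajectory covariances with the upper bound and apply (G2) after whitening. This gives $\mathrm{TV}(\mathrm P_i,\mathrm P_i')\le9m(T+1)y$. Fix $\tau$ so small that this is at most $\gamma/4$ and that $\|\Lambda\|\le\gamma$ always holds.

*Step 3: The damping.* Let $O$ be block diagonal, with planar rotations by $\omega_0,2\omega_0,\dots,m\omega_0$ as blocks. Set $F=\sqrt{1-\alpha^2}\,O$, so that $u_0=g/\alpha$ with $g\sim\mathcal N(0,I)$. Keep $g$ and the noise fixed and let $\alpha\to0$. Then $\alpha u_t\to O^tg$ for $0\le t\le T$. The limit of $\alpha U$ almost surely has rank $2m$ and column space $\mathcal S_{\omega_0}$. Hence $\operatorname{col}(U)\to\mathcal S_{\omega_0}$ and $U^+\to0$.

Condition on $U$ and write
$$X^{(i)}+U\Lambda^\top=\Pi_U^\perp X^{(i)}+U(\Lambda^\top+U^+X^{(i)}).$$
Shifting $\Lambda^\top$ by a fixed matrix $D$ changes its law by at most $\|D\|_1/(2\tau)$ in total variation. Apply this conditionally on $X^{(i)}$ to remove the term $U^+X^{(i)}$. Since $U$ has the same law under both hypotheses,
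$$\mathrm{TV}(\mathrm P_0',\mathrm P_1')\le\mathrm E\min\Big\{1,\ \Delta(\operatorname{col}U)+\frac1{2\tau}\sum_{i=0}^1\mathrm E\big[\|U^+X^{(i)}\|_1\,\big|\,U\big]\Big\}.$$
By bounded convergence, the right side tends to $\Delta(\mathcal S_{\omega_0})$. Fix $\alpha$ for which it is within $\gamma/4$ of this limit. The errors from the three steps add up to at most $\gamma$. ∎

## Appendix G: Proof of Theorem V.6

*Upper bound.* Samples at spacing $1/2$ follow (1) with transition matrix $e^{A/2}$. This matrix has spectral radius less than one and norm at most $e^{1/2}$. The noise covariance $\int_0^{1/2}e^{As}e^{A^\top s}ds$ has condition number at most $e^2$. Thus Theorem IV.4 applies after rescaling.

We have $\|e^{A/2}-I\|<0.65$, and the power series of the logarithm is $4$-Lipschitz on the ball of radius $3/4$ about $I$. If Theorem IV.4 guarantees an error of at most $0.1$ and the estimate lies in this ball, output twice its logarithm. Otherwise output zero.

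*The square-root term.* Use the packing from the proof of Theorem V.4, with $A=-I/2+\varepsilon be_1^\top$ and $\varepsilon\le1/2$. The stationary covariance is $I+\varepsilon(be_1^\top+e_1b^\top)+2\varepsilon^2bb^\top$. The initial state contributes at most $\varepsilon^2$ to the divergence from $b=0$. By Girsanov's theorem, the path contributes at most $T\varepsilon^2/2$. The same testing argument applies.

*The quadratic term.* Again assume $m^2\le T\le d^3$. Set $\beta=1/2$, $a=\min\{m^2/(10T),1/16\}$, $J=\beta N$ and $G=(i\omega I-J)^{-1}$, and keep the definition of $\eta_*$. The continuous-time Riccati equation
$$J^\top Q+QJ-Q^2+\eta^2I=0$$
has a positive definite solution $Q_\eta$ for which all eigenvalues of $A_\eta=J-Q_\eta$ have negative real part [14]. The analogue of (9) is
$$(i\omega I-A_\eta)^*(i\omega I-A_\eta)=(i\omega I-J)^*(i\omega I-J)+\eta^2I.$$
The principal value of $\frac1{2\pi}\int_{\mathbb R}\log(|i\omega-\lambda|^2/\omega^2)\,d\omega$ is $|\operatorname{Re}\lambda|$. Hence the integral in (13), taken over $\mathbb R$, equals $-\operatorname{tr}A_\eta=\operatorname{tr}Q_\eta$. Step 1 of Appendix D therefore gives $\eta_0<\eta_1\le\eta_*$ with $\operatorname{tr}Q_{\eta_0}=a/48$ and $\operatorname{tr}Q_{\eta_1}=a$.

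For $Q=Q_{\eta_1}$, the Riccati equation reads $\beta(\tilde N+\tilde N^\top)=Q-\eta^2Q^{-1}$. The left side has trace zero, so both positive definite terms on the right have trace $a$. Their difference thus has Frobenius norm at most $2a$. Since $\operatorname{tr}\tilde N^2=0$, we obtain $\|\tilde N\|_F^2\le8a^2\le1/2$. So (15) holds, and $\|A_{\eta_1}-A_{\eta_0}\|\ge a/4$.

Next put $dv=dx-Jx\,dt$. By variation of constants, each entry of the detrended sample is the sum of a linear function of $x(0)$ and an integral $\int_0^T\varphi^\top dv$. The entry vanishes whenever $dv/dt$ is a polynomial of degree less than $m$, whatever $x(0)$ is. Hence the first part is zero, and $\varphi$ is orthogonal to these polynomials.

For a unit vector $\varphi$ in this orthogonal complement, $\hat\varphi(s)=\int_0^T\varphi(t)e^{-st}dt$ vanishes to order at least $m$ at zero. It is bounded by $e^m\sqrt T$ on the imaginary axis and on $|s|\le m/T$. Thus (17) holds for $\eta|G\hat\varphi(i\omega)|$. For $|\omega|\ge1$, we also have $\eta|G\hat\varphi(i\omega)|\le2\eta\sqrt T/|\omega|\le\zeta/|\omega|$.

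The spectral density of $dv$ is again $(I+\eta^2G^*G)^{-1}$, and the map $\varphi\mapsto G\hat\varphi(i\omega)$ has real rank at most $2m$. So the integrals of any finite orthonormal family of such $\varphi$ have a covariance $\Gamma\preceq I$ with
$$\operatorname{tr}(I-\Gamma)\le\frac{2m\zeta^2}{2\pi}\int_{\mathbb R}\min\{1,\omega^{-2}\}\,d\omega\le2m\zeta^2.$$
By (G2), the two detrended samples are within $4m\zeta^2$ in total variation, independently of $h$.

Finally, apply Appendix F on the finite sampling grid. Take $F$ to be $-(\alpha^2/2)I$ plus the skew-symmetric generator of the rotations, with $\omega_0$ and $\alpha$ small enough that $\|F\|\le3/4$. The stationary covariance of $u$ is again $\alpha^{-2}I$. Step 2 now replaces the diffusion covariance $MM^\top$ by $I$ under both hypotheses. For small $\gamma$, the drift matrices in (10) have norm at most one. The testing argument of Theorem V.4 then gives a minimax error of at least $a/8$. ∎
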